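# The exact worst case of the q-vars heuristic for feature selection in clustering

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The q-vars heuristic selects q out of m variables for clustering around fixed centres, by alternating between unit assignment and variable selection. We determine its worst case exactly, as a function of m and q. With $N=\binom mq$, a run can visit all N variable sets, and a run from a uniformly random start can take $(N+1)/2$ iterations on average. Restarting until an optimal set is found can take $\binom N2+1$ iterations on average, which is quadratic in the number of feasible solutions. No instance exceeds these values. For all $1\le q<m$, they are attained with two centres and polynomially many units, even when the data are standardised and the centres come from the unique optimal 2-means partition. The examples use high numerical precision, which is unavoidable. When q/m is bounded away from 0 and 1, we also show that Add-and-Drop, and every descent based on exchanges of bounded size, can need $N/m^{O(1)}$ iterations on average.

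**KEYWORDS** Heuristics; q-vars; cluster analysis; worst-case analysis; Gray codes

## 1. Introduction

Variables that carry no information on group membership can hide the clusters of a data-set. Benati, García, and Puerto (2017) remove them by solving the *q-variable selection problem*: given tentative centres, retain the q variables that minimise the total distance from the units to their nearest centres. They prove that the problem is NP-complete and propose two heuristics, q-vars and Add-and-Drop, both with random restarts. On their structured test data, q-vars reaches the optimum in one or two iterations. They remark that the number of iterations might be exponential, but give no example. It is therefore natural to ask whether any guarantee better than finite convergence holds, at least for standardised data and well-chosen centres.

Three lines of earlier work are relevant. The first concerns clustering heuristics that move the centres. Exponential examples are known for k-means (Vattani, 2011) and for the Hartigan–Wong method (Manthey & van Rhijn, 2023). They use a growing number of moving centres, whereas the centres of q-vars are fixed.

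The second line concerns threshold dynamics, and is the closest to ours. With two centres, q-vars is a cardinality-constrained form of the alternating algorithm for bipartite 0–1 quadratic programming (see Karapetyan & Punnen, 2012). That algorithm is in turn an update scheme for a symmetric threshold network. Such networks can converge exponentially slowly (Haken & Luby, 1988), and Goles and Martínez (1989) obtain $2^{n/3}$ synchronous steps with n nodes. This bound is an exponentially small fraction of the number of states, and the weights are not required to come from clustered data.

The third line concerns local search problems in which every improving sequence from some start is exponentially long (Schäffer & Yannakakis, 1991). Recent results achieve this under strong structural restrictions (Heimann, Hoang, & Hougardy, 2026; Kaznatcheev & Volgering, 2026). Their aim is to separate polynomial from exponential behaviour, rather than to match the size of the search space.

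In this paper, we show that q-vars can visit every feasible solution, as the simplex method visits every vertex in the example of Klee and Minty (1972). For instance, with $m=40$ and $q=20$, at most 2405 units suffice to force more than $10^{11}$ iterations. In a variant of the example, the method visits every solution except the optimal one, and this gives the exact worst case of random restarts. Both examples can be made consistent with the preprocessing recommended by Benati et al. (2017), namely z-scores followed by k-means, even if k-means is solved to optimality. To our knowledge, no superpolynomial lower bound for q-vars has appeared before.

The second part of the paper treats Add-and-Drop. When q/m is bounded away from 0 and 1, its worst case is within a polynomial factor of complete enumeration. The same holds for any other pivot rule and for exchanges of any fixed size.

## 2. Problem formulation

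There are n units and a set $V=[m]=\{1,\dots,m\}$ of variables. The dissimilarity between unit i and centre k in variable j is $d_{ijk}$. Given $1\le q<m$, the problem is to minimise

$$D(Q)=\sum_{i=1}^n\min_k\sum_{j\in Q}d_{ijk}$$

over the $N=\binom mq$ subsets of V of size q, called q-sets. An instance is *regular* if:

- every variable has mean 0 and variance 1;
- $d_{ijk}$ is the squared difference between unit i and centre k in variable j;
- there are two centres, and they are the cluster means of the unique optimal 2-means partition of the data on all m variables.

An iteration of q-vars from a set Q has two steps.

- **Step 1 (Best-Assignment):** Assign each unit i to a centre $k(i)$ that is nearest on Q, and let $b_j=\sum_i d_{i,j,k(i)}$.
- **Step 2 (Best-Variables):** Let Q′ consist of the q variables with the smallest $b_j$. If $\sum_{j\in Q'}b_j=D(Q)$, stop. Otherwise begin a new iteration from Q′.

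Ties are broken by any fixed rule. A run *visits* the sets from which its iterations begin. Let $E_{\rm run}$ be the expected number of iterations of a run from a uniformly random q-set. Let $E_{\rm opt}$ be the expected total number of iterations when independent runs of this kind are repeated until one ends at an optimal set.

**Theorem 1:** *In every instance, with any number of centres, a run has at most N iterations, and*

$$E_{\rm run}\le \frac{N+1}{2},\qquad E_{\rm opt}\le\binom N2+1 .$$

**Proof:** If the run continues from Q to Q′, then $D(Q')\le\sum_{j\in Q'}b_j<D(Q)$. Thus a run from the t-th best set has at most t iterations. The sum $\Sigma$ of the lengths of all N runs is at most $N(N+1)/2$, which gives the first two bounds.

Suppose that x of the runs end at an optimal set. Wald's identity gives $E_{\rm opt}=\Sigma/x$. If $x\ge2$, this is at most $N(N+1)/4\le\binom N2+1$. If $x=1$, the optimal set is unique and the other runs stay among the other $N-1$ sets. Then $\Sigma\le1+\binom N2$. □

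We will show that none of these bounds can be lowered.

### 2.1. From linear forms to data

We identify a set Q with its incidence vector z. A *system* is a finite list of affine forms $\ell(z)$ with integer coefficients. Its *norm* is the sum of the absolute values of all their coefficients, including the constant terms. A form is *active* at Q if $\ell(Q)>0$. The *value* and the *score vector* of the system are

$$F(Q)=\sum_\ell\max\{0,\ell(Q)\},\qquad g(Q)=\sum_{\ell\text{ active at }Q}\nabla\ell .$$

An instance *realises* the system if there are constants $\alpha$ and $\beta>0$ with the following properties:

- $D(Q)=\alpha|Q|-\beta F(Q)$ for every non-empty $Q\subseteq V$;
- if no form vanishes at Q, the best assignment is unique and gives $b_j=\alpha-\beta g_j(Q)$.

On such an instance, q-vars selects the q variables with the largest scores.

**Lemma 1:** *Consider s linear forms $w_i(z)=\sum_jw_{ij}z_j$ with integer coefficients, and let $W=\max|w_{ij}|>0$.*

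*(i) They are realised by an instance with squared distances, centres $\pm(1,\dots,1)$, and $s+4$ units with integer entries of size $O(W\sqrt s)$.*

*(ii) If $|w_i(V)|\ge\rho W$ for all i, where $0<\rho\le1$, they are realised by a regular instance with $O(sm^2/\rho^2)$ units.*

**Proof:** (i) Let $\alpha=s(W+1)^2$. By Lagrange's four-square theorem, there are integers $t_{uj}\ge0$ with

$$\sum_{u=1}^4t_{uj}^2=\alpha-\sum_i(w_{ij}+1)^2 .$$

Take as units the s vectors $(w_{ij})_j$ and the four vectors $(1+t_{uj})_j$. The last four always go to the positive centre. Since $(w+1)^2-(w-1)^2=4w$, unit $i\le s$ strictly prefers that centre exactly when $w_i(Q)>0$. Sending tied units to the negative centre gives $b_j=\alpha-4g_j(Q)$. Summing over $j\in Q$ gives the formula for D.

(ii) Rescale the forms so that $W=1$. Let $A=\lceil Csm^2/\rho^2\rceil$, where C is a large absolute constant, and put

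$$\nu=s+2A,\qquad G_j=g_j(V),\qquad H_j=\sum_iw_{ij},$$

$$c_j=\sqrt{1+4G_j/\nu},\qquad y_{ij}=\frac{w_{ij}}{c_j},\qquad \mu_j=\frac{\nu+2G_j+H_j}{2Ac_j}.$$

Let $S_j=\sum_iy_{ij}^2+2A\mu_j^2$, $S=\max_jS_j$ and $\eta_j=\sqrt{(S-S_j)/(2A)}$. As $|G_j|,|H_j|\le s$, we have

$$c_j,\ \mu_j=1+O(s/A),\qquad S_j=2A+O(s),\qquad \eta_j=O(\sqrt{s/A}).$$

The units are $y_1,\dots,y_s$, A copies of $\mu+\eta$, A copies of $\mu-\eta$, and the negatives of all these. The centres are $\pm c$. Every column has sum 0 and sum of squares 2S. Standardisation therefore only multiplies all data by a common factor, which we ignore.

The vectors $\mu\pm\eta$ are positive, so they always go to c. Unit $y_i$ goes to c if $w_i(Q)>0$, and can be sent to $-c$ otherwise. Opposite units go to opposite centres. Hence

$$\tfrac12b_j=S+\nu c_j^2-2\bigl(2g_j(Q)-H_j\bigr)-4Ac_j\mu_j=S-\nu-4g_j(Q),\tag{1}$$

and the instance realises the system.

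It remains to check the centres. For $Q=V$, the cluster of c has $\nu$ units. Their sum in column j is

$$\frac{\nu+2G_j+H_j}{c_j}+\frac{2G_j-H_j}{c_j}=\nu c_j .$$

So $\pm c$ are the means of this partition. By (1), its within-cluster sum of squares is $O(sm)$.

Now take any optimal 2-means partition. Its cost is also $O(sm)$, and there are A copies of each of $\pm(\mu+\eta)$. Its two means must therefore satisfy $\|c^+-c\|,\|c^-+c\|=O(\sqrt{sm/A})$. For every unit y it follows that

$$\|y-c^-\|^2-\|y-c^+\|^2=4\,c\cdot y+O\bigl(m\sqrt{s/A}\bigr).$$

We have $|c\cdot y_i|=|w_i(V)|\ge\rho$ and $c\cdot(\mu\pm\eta)\ge m/2\ge\rho$. For C large, the left-hand side thus has the sign of $c\cdot y$. An optimal partition places every unit with a nearest mean, so it coincides with ours. □

Constant terms cause no difficulty. We *homogenise* $\ell(z)=w\cdot z+w_0$ by replacing it with

$$q\,w\cdot z+w_0\sum_jz_j.\tag{2}$$

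On q-sets, this multiplies the value of every form by q and preserves the ranking of the scores. The value of (2) at V is $m\,\ell(\bar z)$, where $\bar z=(q/m,\dots,q/m)$.

### 2.2. An ordering of the variable sets

Write a q-set as $Q=\{a_1<\dots<a_q\}$ and put $a_{q+1}=m+1$. To compare Q with Q′, take the largest position p at which they differ, and let Q come first if $(-1)^pa_p<(-1)^pa'_p$. Thus even positions increase and odd positions decrease. Call the resulting list $Q_1,\dots,Q_N$. Up to reversal, it is the classical revolving-door Gray code (see Knuth, 2011, Section 7.2.1.3). For $m=4$ and $q=2$, it is 12, 23, 13, 34, 24, 14.

Among the sets with given $a_p=a,a_{p+1},\dots,a_q$, the last one has as its $p-1$ smallest elements

$$L(p,a)=\begin{cases}[p-1]&\text{if } p \text{ is even or } p=1,\\ [p-2]\cup\{a-1\}&\text{if } p\ge3\text{ is odd.}\end{cases}$$

Position p of Q is *ready* if $\{a_1,\dots,a_{p-1}\}=L(p,a_p)$. It is *free* if $p\le a_p+(-1)^p<a_{p+1}$. Put $\pi(p,a)=p-1$ for $p\ge2$, and $\pi(1,a)=a-1$. We need the known successor rule in the following form.

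**Lemma 2:** *No position of $Q_N$ is both ready and free. For $t<N$, exactly one position p of $Q_t$ is both, and no higher position is ready. With $a=a_p$, the set $Q_{t+1}$ is obtained by exchanging $\pi(p,a)$ for $a+1$ if p is even, and a for $\pi(p,a)$ if p is odd.*

**Proof:** Given $a_{p+1},\dots,a_q$, the possible values of $a_p$ form the interval from p to $a_{p+1}-1$. Hence p is ready and free exactly when the set has a successor and p is the largest position at which the two differ. A higher position $p'$ is then not ready, because the successor shares $a_{p'},\dots,a_q$.

The successor has $a+(-1)^p$ in position p, and the first possible arrangement below it. Its p smallest elements are therefore $[p-2]\cup\{a,a+1\}$ for even p, and $[p-1]\cup\{a-1\}$ for odd p. Comparing these with $L(p,a)\cup\{a\}$ gives the stated exchanges. □

### 2.3. A system that follows the ordering

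A system *follows* a list of q-sets if no form vanishes at any q-set and, at each set of the list except the last, the scores are positive on the next set and negative outside it.

The difficulty is that a form which recognises a pattern of variables also rewards keeping that pattern. A heavily weighted form would then freeze the low positions, which must go on moving. We avoid this by using pairs of forms whose effects on the low positions cancel, except when a position is ready.

**Lemma 3:** *There is a system of at most $3qm$ forms, with coefficients of $O(q\log m)$ bits, that follows $Q_1,\dots,Q_N$.*

**Proof:** Let $K=3m$. Fix a position p and a variable j with $p\le j\le m$, and define

$$u=q-p-\sum_{l>j}z_l,\qquad T=2u+1-z_j.\tag{3}$$

On a q-set, $u=|Q\cap[j]|-p$. Thus $u\ge0$ exactly when $j\ge a_p$, and the integer T has the sign of $j-a_p$.

For $1\le l<j$, let $\delta_l=1-z_l$ if $l\in L(p,j)$, and $\delta_l=z_l$ otherwise. Put $\delta_0=0$ and $\pi=\pi(p,j)$, and define

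$$h=1+\delta_\pi-3\sum_{l<j,\ l\ne\pi}\delta_l.\tag{4}$$

Then $|h|<K$ on $[0,1]^m$. If $a_p=j$, the sets $Q\cap[j-1]$ and $L(p,j)$ have equal size, so they either agree or differ in at least two variables. In that case $h=1$ if p is ready, and $h\le-1$ if it is not. Within $[j-1]$, the gradient of h is positive on the set obtained from $L(p,j)$ by changing the status of $\pi$, and negative elsewhere.

Let $\gamma_j=1$ for odd p, and $\gamma_j=10Kj$ for even p. The three forms for the pair $(p,j)$ are

$$\ell_1=2KT-(-1)^ph,\qquad \ell_2=2KT+(-1)^p(K+h),\qquad \ell_3=(\gamma_j+2)u+\gamma_jz_j+1 .$$

Fix a q-set and write $a=a_p$. All three forms are negative if $j<a$. All three are positive if $j>a$, and then the terms in $\nabla h$ cancel. If $j=a$, then $\ell_3>0$ and neither $\ell_1$ nor $\ell_2$ vanishes. Let $\theta$ be the number of active forms among these two. There are three cases:

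- If p is ready, then $\theta=1$, and the active form has gradient $2K\nabla T+\nabla h$.
- If p is odd and not ready, then $\theta=0$.
- If p is even and not ready, then $\theta=2$, and the terms in $\nabla h$ cancel.

Let $g^p$ be the score vector of all the forms of position p. Below a, it equals the gradient of the form h for $(p,a)$ if p is ready, and is zero otherwise. Its remaining entries satisfy

$$\begin{aligned}
g^p_a&=\gamma_a-2K\theta,\\
g^p_{a+1}&=\gamma_{a+1}-\gamma_a-2-4K-4K\theta,\\
g^p_l&\le\gamma_l-\gamma_{l-1}-2-12K<0\qquad(l\ge a+2).
\end{aligned}$$

Substituting the values of $\gamma$ and $\theta$ gives Table 1.

**Table 1.** Signs of $g^p_l$, where $a=a_p$.

| Position p | $l<a$ | $l=a$ | $l=a+1$ | $l>a+1$ |
|---|---|---|---|---|
| not ready | 0 | + | − | − |
| ready, odd | as in $\nabla h$ | − | − | − |
| ready, even | as in $\nabla h$ | + | + | − |

Each position has at most 3m forms, in which the coefficients of the variables are at most $31m^2$ in absolute value. So $|g^p_l|\le93m^3$. Multiply the forms of position p by $(100m^3)^p$ and combine all positions into one system. The sign of its score $g_l$ is that of $g^p_l$ for the largest p with $g^p_l\ne0$.

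Take $Q_t$ with $t<N$, and let p be the position given by Lemma 2. Each position $p'>p$ is not ready. By the first row of Table 1, it decides the signs for $a_{p'}\le l<a_{p'+1}$, where only $l=a_{p'}$ is positive, and it contributes nothing below $a_{p'}$. Position p therefore decides all signs for $l<a_{p+1}$. By Lemma 2 and the last two rows, the positive scores in this range are exactly those of the elements of $Q_{t+1}$, and all other scores are negative. □

### 2.4. Worst-case instances

**Theorem 2:** *Let $1\le q<m$ and $\bar q=\min\{q,m-q\}$. There are an ordering $Q_1,\dots,Q_N$ of all q-sets and two instances such that:*

*(a) In the first, the run from any $Q_t$ visits $Q_t,Q_{t+1},\dots,Q_N$. Hence one run has N iterations and $E_{\rm run}=(N+1)/2$.*

*(b) In the second, $Q_N$ is the unique optimum, but the run from any $Q_t$ with $t<N$ visits $Q_t,\dots,Q_{N-1}$ and stops. Hence $E_{\rm opt}=\binom N2+1$.*

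*No ties occur. Both instances have two centres, squared distances, at most $3\bar qm+5$ units, and integer data of $O(\bar q\log m)$ bits.*

**Proof:** If $q\le m/2$, take the system of Lemma 3. Otherwise take the system for $m-q$ and substitute $1-z_j$ for each $z_j$. This negates the scores, so the new system follows the list of complements. In either case, homogenise and apply Lemma 1(i).

For $t<N$, the unique output of Best-Variables at $Q_t$ is $Q_{t+1}$. So the run continues and $D(Q_{t+1})<D(Q_t)$. At $Q_N$, every other q-set Q′ has $\sum_{j\in Q'}b_j\ge D(Q')>D(Q_N)$, and the run stops. This proves (a).

For (b), return to the affine system and double its forms, so that $F(Q_N)\ge F(Q_{N-1})+2$. Let B be its norm, and add the form

$$1+(2B+2)\Bigl(\sum_{j\in Q_{N-1}}z_j-q\Bigr).\tag{5}$$

This form is negative at every q-set other than $Q_{N-1}$. At $Q_{N-1}$ it raises the scores of the selected variables above all others, so the run stops there. It increases $F(Q_{N-1})$ by only 1, so $Q_N$ remains the unique optimum. Homogenise and apply Lemma 1(i) again. Exactly one run ends at the optimum, and the run lengths sum to $1+\binom N2$. □

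Long numbers are necessary here. If the units and centres have integer entries bounded by M in absolute value, then D takes integer values between 0 and $4nqM^2$. With polynomially many units, a run of $N-1$ iterations therefore requires

$$\log_2M\ge\tfrac12\log_2N-O(\log m).$$

Since $N\ge(m/\bar q)^{\bar q}$, the number of bits in Theorem 2 is optimal up to a constant factor when $\bar q\le m^{1-\varepsilon}$, for fixed $\varepsilon>0$ and $\bar q$ sufficiently large.

One might suspect that these examples rely on unequal variances or on poor centres. The next theorem excludes both explanations.

**Theorem 3:** *For all $1\le q<m$, statements (a) and (b) of Theorem 2 also hold, without ties, for regular instances with $m^{O(1)}$ units. The exponent is an absolute constant.*

**Proof:** Start with the affine system used for (a), and let $B_0$ be its norm. We modify it so that its norm is at most $B_0m^{O(1)}$ and every form has absolute value at least $B_0$ at $\bar z$. After homogenisation, Lemma 1(ii) then applies with $\rho=m^{-O(1)}$.

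The largest element is monotone in the ordering of Section 2.2. Hence variable m changes status exactly once, in that list and in the list of complements. Suppose that this happens between $Q_\tau$ and $Q_{\tau+1}$. Let y be whichever of $z_m$ and $1-z_m$ is 0 before the change. Replace every form $\ell$ by the pair

$$\ell-2mB_0\,y,\qquad \ell-2mB_0(1-y).$$

At a q-set, one of them has the same value as $\ell$ and the other is negative. Only the score of variable m is affected, and it moves in favour of the current status of m. So every transition is preserved, except possibly the one from $Q_\tau$. At $\bar z$ we have $1/m\le y\le1-1/m$, so both forms are at most $-B_0$.

To restore that transition, define h by (4) with $j=m$, with $Q_\tau\cap[m-1]$ in place of $L(p,j)$, and with $\pi$ the variable exchanged with m. Among the q-sets with $y=0$, we have $h=1$ at $Q_\tau$ and $h\le-1$ elsewhere. Let $\Omega$ be one more than the current norm, and add

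$$\Omega(3mKy+h),\qquad \Omega(3mKy-K-h).$$

When $y=1$, both forms are active, and together they only favour keeping $y=1$. When $y=0$, both are negative, except for the first at $Q_\tau$. There its gradient dominates all other contributions and has the signs required by $Q_{\tau+1}$. At $\bar z$, both forms are at least $\Omega K\ge B_0$. The system now follows the whole list and has the required bounds, which proves (a).

For (b), double this system and add (5), with B its new norm. Since $q(m-q)/m\ge1/2$, the value of (5) at $\bar z$ is at most $-B$. The norm grows by a factor $O(m)$, so Lemma 1(ii) still applies. □

These regular instances contain square roots. However, the assignments, the selections and the optimal partition are all determined by strict inequalities. The same runs therefore occur if sufficiently close rational data are standardised and then clustered optimally.

## 3. Add-and-Drop and other exchange heuristics

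An iteration of Add-and-Drop first adds the variable $l\notin Q$ that minimises $D(Q\cup\{l\})$. It then removes the variable of Q whose removal gives the smallest value. The method continues as long as D decreases.

More generally, call $|Q\setminus Q'|$ the *distance* between two sets of equal size. A *$\kappa$-descent* is a sequence of q-sets with strictly decreasing D, in which consecutive sets are at distance at most $\kappa$ and the last set cannot be improved by a single exchange. No restriction is placed on how the moves are chosen.

### 3.1. Representable objective functions

Write $\mathbf 1[\cdot]$ for the indicator of a condition. A function of at most m binary variables is *simple* if it is an integer linear combination of $m^{O(1)}$ terms $\mathbf 1[\lambda(z)=0]$, where each $\lambda$ is affine with integer coefficients of absolute value $m^{O(1)}$. The multipliers of the terms may be large.

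The indicator that certain variables take prescribed values is simple, since it says that the number of mismatches is zero. A product of boundedly many simple functions is simple, because

$$\mathbf 1[\lambda=0]\,\mathbf 1[\lambda'=0]=\mathbf 1[M\lambda+\lambda'=0]\qquad\text{for an integer }M>\max|\lambda'|.$$

Fixing variables and adding polynomially many functions also preserve simplicity.

**Lemma 4:** *On binary vectors, every simple function equals a constant plus the value F of a system with $m^{O(1)}$ forms.*

**Proof:** It suffices to treat $\pm\mathbf 1[\lambda=0]$. This equals $\psi(\lambda)-\lambda^2$, where $\psi(x)=x^2\pm\mathbf 1[x=0]$. The second differences of $\psi$ on the integers are non-negative. On the range of $\lambda$, therefore, $\psi$ is an affine function plus a non-negative integer combination of polynomially many terms $\max\{0,x-x_0\}$.

The function $-\lambda^2$ is quadratic. Its products of either sign are represented by

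$$z_jz_l=\max\{0,z_j+z_l-1\},\qquad -z_jz_l=\max\{0,z_j-z_l\}-z_j .$$

Finally, the remaining affine part becomes an always active form when a large constant is added. □

### 3.2. A long chain without shortcuts

The construction below is a long-path instance in the sense of Horn, Goldberg, and Deb (1994). Long paths without shortcuts are also familiar from circuit codes (Klee, 1967). Our task is to describe such a path with polynomially many units. For this we use additive checksums, an idea from the theory of constant-weight codes (Graham & Sloane, 1980).

**Theorem 4:** *Fix an integer $\kappa\ge1$ and $0<\varepsilon<1/2$. There is a constant C such that, for all sufficiently large m and all q with $\varepsilon m\le q\le(1-\varepsilon)m$, some regular instance with at most $m^C$ units has the following property. From each of at least $N/m^C$ starting sets, Add-and-Drop and every $\kappa$-descent take at least $N/m^C$ iterations. In particular, they take at least $N/m^{2C}$ iterations on average from a uniformly random start.*

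**Proof:** Reserve variable m, which will always be selected. Reserve also d pairs of *control* variables, with $d=O(\log m)$ specified below. They store a word of d bits, by selecting one variable from each pair. The remaining variables are $[m']$, where $m'=m-1-2d$. Let $Q_1,\dots,Q_{N'}$ be their subsets of size $q'=q-1-d$, ordered as in Section 2.2.

The ratio $N'/N$ is the probability that a random q-set meets the reserved variables in a prescribed set of size $d+1$. For large m, therefore,

$$N'\ge(\varepsilon/2)^{2d+1}N=N/m^{O(1)}.\tag{6}$$

*The chain.* Define the checksum

$$\sigma(Q)=\sum_{e=1}^{\kappa+2}m^{(\kappa+3)(e-1)}\sum_{j\in Q}j^e\qquad(Q\subseteq[m']).$$

It is linear in z, is polynomially bounded in m, and determines the first $\kappa+2$ power sums of Q. By Newton's identities, applied to $Q\setminus Q'$ and $Q'\setminus Q$, distinct $q'$-sets at distance at most $\kappa+2$ have different checksums.

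Let $s_t$ be the binary expansion of $\sigma(Q_t)$, padded to a length $O(\log m)$ that depends only on m and $\kappa$, with every bit repeated $\kappa+1$ times. A control word is a triple $(X,Y,\varphi)$, where X and Y have the length of $s_t$ and $\varphi$ has $\kappa+1$ bits. This specifies d.

For $1\le t<N'$, *stage t* consists of $Q_t$ combined with each control word along the route

$$(s_t,s_t,\mathbf 0)\to(s_t,s_{t+1},\mathbf 0)\to(s_t,s_{t+1},\mathbf 1)\to(s_{t+1},s_{t+1},\mathbf 1)\to(s_{t+1},s_{t+1},\mathbf 0).$$

Each arrow changes the differing bits one at a time, from left to right. Since $s_t\ne s_{t+1}$, the words of a stage are distinct, and there are at most $2d+1$ of them. Concatenating the stages gives a *chain* of $(q-1)$-subsets of $[m-1]$, in which consecutive sets differ by one exchange.

*Absence of shortcuts.* We claim that chain sets at distance at most $\kappa$ lie in stages t and t′ with $|t-t'|\le1$. Their words $\varphi$ cannot be $\mathbf 0$ and $\mathbf 1$. So either neither is $\mathbf 1$, and both X registers hold complete checksums, or neither is $\mathbf 0$, and both Y registers do.

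These two registers differ in at most $\kappa$ bits, so they are equal because of the repetition. Thus $s_x=s_{x'}$ for some $x\in\{t,t+1\}$ and $x'\in\{t',t'+1\}$. The distance between $Q_x$ and $Q_{x'}$ is at most $\kappa+2$. Hence $x=x'$, which proves the claim.

*The objective function.* The integer

$$P(Q)=m^{q'+1}+\sum_{p=1}^{q'}(-m)^pa_p$$

is positive and strictly increasing along $Q_1,\dots,Q_{N'}$. Give the v-th set of stage t the value $f=(2d+1)P(Q_t)+v$. Put $f=0$ on all other subsets of $[m-1]$, whatever their size. Then f is positive and strictly increasing along the chain.

We check that f is simple. On $q'$-sets, P agrees with a simple function, because $a_p=j$ is equivalent to $T=0$ in (3). By Lemma 2, each $Q_t$ with $t<N'$ determines a unique pair $(p,a)$ such that position p is ready and free and $a_p=a$. This condition prescribes the values of certain variables, and $(p,a)$ determines $\sigma(Q_{t+1})-\sigma(Q_t)$. The control word is therefore determined by p, a, $\sigma(Q_t)$ and v, for which there are polynomially many choices. For each choice, multiply $(2d+1)P+v$ by four indicators: those of the cardinality $q'$, the condition for $(p,a)$, the checksum and the control word. The sum of these products is f.

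To control the Add step, define the simple function

$$f^+(Z)=f(Z)+\sum_{j\in Z}f(Z\setminus\{j\}).$$

It equals f on sets of size $q-1$. On a set of size q, it is the total value of the chain sets contained in it.

*The instance.* Apply Lemma 4 to $f^+$, and multiply every constant term by $z_m$. This gives a system of linear forms, of norm B say. Replace each form $\ell$ by

$$\ell+2B\Bigl(qz_m-\sum_jz_j\Bigr),\qquad \ell+2B\Bigl(\sum_jz_j-(q+1)z_m\Bigr).$$

This leaves F unchanged on the sets of size q or $q+1$ that contain m. Since $m-q\ge2$, both forms have absolute value at least B at V. Finally, add the form $\Omega z_m$, where $\Omega$ is one more than the current norm. Every set containing m is now better than every set without it.

All coefficients are at most $Bm^{O(1)}$, so Lemma 1(ii) gives a regular instance with polynomially many units. On sets $Z\cup\{m\}$ of size q, and on those of size $q+1$, minimising D means maximising $f^+(Z)$. From now on we omit the selected variable m.

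*The heuristics.* An improving move from a chain set leads to another chain set. Every chain set but the last has an improving single exchange. By the claim, a $\kappa$-descent from stage t therefore takes at least $N'-1-t$ steps.

For Add-and-Drop, observe that a set $Z\subseteq[m-1]$ of size q contains at most two chain sets. If Z contains both variables of a control pair, one of those two must be removed. Otherwise, the chain sets in Z share their control word and so belong to different stages. By the claim, there are at most two such stages.

It follows that, at any chain set other than the last, the Add step forms the union with the best chain set at distance one. The Drop step then selects that set, which is an improvement. So Add-and-Drop performs a 1-descent along the chain. Starting in the first half of the stages and using (6) completes the proof. □

## 4. Conclusions

In terms of m and q, the elementary bounds of Theorem 1 are the best possible guarantees on the number of iterations of q-vars. They cannot be lowered by assuming two clusters, polynomially many units, standardised variables or optimal 2-means centres. When q/m is bounded away from 0 and 1, Add-and-Drop and other descents with exchanges of bounded size save at most a polynomial factor over complete enumeration in the worst case.

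These results concern running time and exact optimality. They do not show that the solutions returned are far from optimal in value, and they are consistent with the short runs observed in experiments. Nor do they cover methods that re-estimate the clusters or centres during selection, such as those of Arias-Castro and Pu (2017) and Zhang, Lange, and Xu (2020).

The least number of units that forces complete enumeration remains open. With two centres, at least $\log_2(N-1)$ units are needed, because each assignment determines the next set. Theorem 2 shows that $O(m\min\{q,m-q\})$ are enough.

## References

Arias-Castro, E., & Pu, X. (2017). A simple approach to sparse clustering. *Computational Statistics & Data Analysis, 105*, 217–228.

Benati, S., García, S., & Puerto, J. (2017). Mixed integer linear programming and heuristic methods for feature selection in clustering. *Journal of the Operational Research Society*. doi:10.1080/01605682.2017.1398206

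Goles, E., & Martínez, S. (1989). Exponential transient classes of symmetric neural networks for synchronous and sequential updating. *Complex Systems, 3*, 589–597.

Graham, R. L., & Sloane, N. J. A. (1980). Lower bounds for constant weight codes. *IEEE Transactions on Information Theory, 26*, 37–43.

Haken, A., & Luby, M. (1988). Steepest descent can take exponential time for symmetric connection networks. *Complex Systems, 2*, 191–196.

Heimann, S., Hoang, H. P., & Hougardy, S. (2026). *Closing all-exp gaps in local search for the traveling salesman problem and maximum constraint assignment*. arXiv:2610.31513.

Horn, J., Goldberg, D. E., & Deb, K. (1994). Long path problems. In *Parallel Problem Solving from Nature III* (pp. 149–158). Springer.

Karapetyan, D., & Punnen, A. P. (2012). *Heuristic algorithms for the bipartite unconstrained 0-1 quadratic programming problem*. arXiv:1210.3684.

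Kaznatcheev, A., & Volgering, W. (2026). *All ascents exponential from valued constraint graphs of pathwidth three*. arXiv:2601.16156.

Klee, V. (1967). A method for constructing circuit codes. *Journal of the ACM, 14*, 520–528.

Klee, V., & Minty, G. J. (1972). How good is the simplex algorithm? In *Inequalities III* (pp. 159–175). Academic Press.

Knuth, D. E. (2011). *The art of computer programming, Volume 4A*. Addison-Wesley.

Manthey, B., & van Rhijn, J. (2023). *Worst-case and smoothed analysis of the Hartigan–Wong method for k-means clustering*. arXiv:2309.10368.

Schäffer, A. A., & Yannakakis, M. (1991). Simple local search problems that are hard to solve. *SIAM Journal on Computing, 20*, 56–87.

Vattani, A. (2011). k-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry, 45*, 596–616.

Zhang, Z., Lange, K., & Xu, J. (2020). *Simple and scalable sparse k-means clustering via feature ranking*. arXiv:2002.08541.
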